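# Classifying the Heads of Propositional Causal Rules by Their Cost at Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferraris, Lee, Lierler, Lifschitz and Yang showed that synonymity rules of causal logic can be translated into recursive nondisjunctive logic programs. We ask whether these rules are as costly as the recursion that they produce. For every set of admissible heads, we determine how the time needed to decide the consistency of a propositional causal theory depends on its treewidth $k$. Up to polynomial factors, and with randomized algorithms allowed, there are four possibilities: $4^k$, $8^k$, $2^{\Theta(k\log k)}$ and $2^{2^{\Theta(k)}}$. The lower bounds assume the randomized exponential time hypothesis or its strong form. Synonymity rules fall into the first class, together with definite rules. Without any hypothesis, we show that expressing nondisjunctive programs by definite and synonymity rules raises treewidth from $k$ to $\Theta(k\log k)$ in the worst case.

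## 1 Introduction

In the causal logic of McCain and Turner (1997), a rule $F\Leftarrow G$ says that its head $F$ has a cause whenever its body $G$ holds. An interpretation is a model if the formulas caused in it single it out among all interpretations. The difficulty of reasoning with such rules depends on their heads. The existence of a model is $\Sigma_2^P$-complete in general, and NP-complete for *definite* theories, whose heads are literals or $\bot$ (Giunchiglia et al. 2004).

Ferraris et al. (2012) translate four kinds of causal rules into logic programs: constraints (C-rules), rules with a literal in the head (L-rules), synonymity rules (S-rules), and rules with a clause in the head (D-rules). The first three kinds need no disjunction. The translation of the synonymity rule
$$p\leftrightarrow q\Leftarrow G$$
does, however, contain a positive cycle:
$$\neg\neg G\land p\to q,\qquad \neg\neg G\land q\to p.$$

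Positive cycles have a price, which becomes visible when complexity is measured in terms of treewidth. Satisfiability at treewidth $k$ can be decided in time $2^k$, up to a polynomial factor. The existence of a stable model of a nondisjunctive program cannot be decided in time $2^{o(k\log k)}$ unless the exponential time hypothesis fails (Hecher 2022). Do synonymity rules have to pay this price? And what is the price of other heads?

In this paper we answer both questions for propositional theories. First, synonymity rules add nothing to the exponential cost. Theories with rules of types C, L and S have a randomized algorithm with running time $4^k$. Under the randomized strong exponential time hypothesis, the base 4 is optimal even for definite theories.

Second, we classify all sets of heads. There are four levels of complexity, illustrated below. The lower bounds are conditional on the hypotheses stated in Section 4.

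| Heads allowed, besides literals and $\bot$ | Time |
|---|---|
| none; or $L_1\leftrightarrow L_2$; or $p\lor q$ | $4^k$ |
| $p\to q$ | $8^k$ |
| both $p\leftrightarrow q$ and $p\lor q$; or all Horn clauses | $2^{\Theta(k\log k)}$ |
| all clauses with three literals | $2^{2^{\Theta(k)}}$ |

Finally, we determine how far the translation of Ferraris et al. can be reversed. Programs with at most one positive body atom per rule can be turned back into C-, L- and S-rules with a linear increase in treewidth. Arbitrary nondisjunctive programs need width $\Theta(k\log k)$ in the worst case. This bound is unconditional, and it allows any number of new atoms and rules.

Treewidth has been studied at length for logic programs but, as far as we know, not for causal theories. Besides Hecher's theorem, the closest results are the doubly exponential algorithm for disjunctive programs (Jakl et al. 2009) and the doubly exponential lower bound for $\exists\forall$-formulas (Lampis and Mitsou 2017). Our fourth level is an adaptation of these. The classification is in the tradition of Schaefer (1978) and of Juban's (1999) dichotomy for unique satisfiability, and our first three levels subdivide Schaefer's tractable cases. The techniques that we borrow are credited where they are used.

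Section 2 explains the observation behind the algorithm for synonymity rules. Definitions are reviewed in Sections 3 and 4. The theorems are stated in Section 5 and proved in Sections 6 and 7.

## 2 Synonymity Rules Revisited

For a causal theory $T$ and an interpretation $I$, the *reduct* $T^I$ is the set of heads of the rules whose bodies are true in $I$. An interpretation that satisfies a set of formulas classically will be called a *solution* of that set. Thus $I$ is a *model* of $T$ if it is the only solution of $T^I$.

Literals, $\bot$, and equivalences between literals are linear equations over the two-element field. If all heads of $T$ are systems of linear equations and $I$ is a solution of $T^I$, then the number of solutions of $T^I$ is a power of 2. This number is odd exactly when $I$ is a model.

Take an indeterminate $x_p$ for each atom $p$, and let $x^I$ be the product of the $x_p$ with $p$ true in $I$. In characteristic 2,
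$$\sum_{I\text{ model of }T}x^I\;=\;\sum_{I,J}\;x^I\prod_{F\Leftarrow G\,\in\,T}\bigl[\text{if }I\models G\text{ then }I\models F\text{ and }J\models F\bigr],\tag{1}$$
where brackets denote the truth value, 0 or 1. Uniqueness has disappeared from the right-hand side, and each factor involves only the atoms of one rule.

**Example 1.** Let $T$ consist of $p\leftrightarrow q\Leftarrow\top$ and $p\Leftarrow p$. Two interpretations are solutions of their own reducts. If both atoms are true, the reduct has one solution. If both are false, it has two. The right-hand side of (1) is $x_px_q+2=x_px_q$, which describes the only model.

Identity (1) is an instance of the Cut&Count method (Cygan et al. 2011), with the second interpretation $J$ playing the part of the cut. Some use of cancellation is to be expected here. Synonymity rules express graph connectivity, and certifying connectivity between two parties that share $k$ vertices takes $\Omega(k\log k)$ bits (Zhang 2026).

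## 3 Review: Causal Theories and Stable Models

All theories and programs below are finite and propositional. They may be thought of as ground instances of first-order ones. We identify an interpretation with its set of true atoms when convenient. A theory is *consistent* if it has a model.

All atoms are explainable. An atom $p$ is *exogenous* if the theory contains $p\Leftarrow p$ and $\neg p\Leftarrow\neg p$. Every solution of $T^I$ agrees with $I$ on such an atom, so it behaves as a nonexplainable symbol. To *require* a formula $H$ means to include the constraint $\bot\Leftarrow\neg H$. A *CLS-theory* is a theory whose heads are $\bot$, literals, and equivalences between two literals.

A *nondisjunctive program* is a set of rules
$$\neg\neg G\land p_1\land\dots\land p_r\to A,\tag{2}$$
where the $p_i$ are atoms and $A$ is an atom or $\bot$. Traditional rules correspond to the case when $G$ is a conjunction of negated atoms. An interpretation $I$ is a *stable model* if it is a minimal solution of the implications $p_1\land\dots\land p_r\to A$ taken from the rules with $I\models G$. The program is *unary* if $r\le1$ in every rule. The translation of a CLS-theory given by Ferraris et al. is a unary program.

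There is a known embedding in the opposite direction (McCain 1997; Bochman 2004). Replace each rule (2) by
$$p_1\land\dots\land p_r\to A\;\Leftarrow\;G\tag{3}$$
and add $\neg p\Leftarrow\neg p$ for all atoms $p$. The added rules confine the solutions of the reduct to subsets of $I$. Hence the models of this theory are the stable models of the program.

A theory or program *represents* a set $R$ of interpretations of a set $X$ of atoms if the restrictions of its (stable) models to $X$ are exactly the members of $R$. It represents another theory, a program, or a formula if it represents the corresponding set of models, stable models, or solutions.

## 4 Review: Treewidth

A *tree decomposition* of a theory or program is a tree whose nodes carry sets of atoms, called *bags*, such that

- the atoms of each rule lie together in some bag, and
- the nodes whose bags contain a given atom form a nonempty subtree.

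Its *width* is the largest size of a bag minus one, and *treewidth* is the least possible width. By duplicating bags, we can assume that the tree is rooted and that each node has at most two children.

The input to our algorithms is a theory together with a decomposition of width $k$. "Time $f(k)$" means $f(k)$ times a polynomial in the length of the input. The number of atoms is denoted by $n$, and logarithms are binary.

We use two standard facts.

**Fact A** (Dechter 1999). Associate with each atom a variable with $d$ possible values. Consider a product of functions with values in a commutative ring, each depending only on the variables of one bag. The sum of this product over all values of the variables can be computed with $d^{k+1}$ times polynomially many evaluations and ring operations.

**Fact B** (Cygan et al. 2015, Chapter 7). If a theory has treewidth $w$ and $X$ is a set of its atoms, then its atoms can be partitioned into $V_1,Z,V_2$ so that $|Z|\le w+1$, no rule meets both $V_1$ and $V_2$, and $|X\cap V_i|\le 2|X|/3$ for $i=1,2$.

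Lower bounds on time rely on the hypotheses of Impagliazzo and Paturi (2001), which we take to cover randomized algorithms with bounded error. Let $m$ be the number of variables of a formula. The *exponential time hypothesis* (ETH) excludes deciding satisfiability of 3-CNF formulas in time $2^{o(m)}$. Its *strong* form (SETH) excludes deciding satisfiability of CNF formulas in time $(2-\delta)^m$ times a polynomial, for any $\delta>0$.

## 5 Classifying Sets of Heads

### 5.1 Four Types of Sets

Let $\Gamma$ be a set of propositional formulas, possibly infinite. A *$\Gamma$-head* is $\bot$, a literal, or the result of substituting atoms, not necessarily distinct, for the variables of a member of $\Gamma$. A *$\Gamma$-theory* is a theory all of whose heads are $\Gamma$-heads. Its bodies are arbitrary.

A formula belongs to one of the following classes if it is equivalent to a conjunction of literals, $\bot$, and formulas of the kind shown:

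- *affine*: linear equations modulo 2;
- *positive*: clauses without negative literals;
- *negative*: clauses without positive literals;
- *implicative*: implications between two atoms;
- *Horn*: clauses with at most one positive literal;
- *dual Horn*: clauses with at most one negative literal;
- *bijunctive*: clauses with at most two literals.

A set $\Gamma$, or a theory, belongs to a class if all its members, or all its heads, do.

We identify a formula with its set of solutions. It is Horn, dual Horn, bijunctive, or affine exactly when this set is closed under coordinatewise $\land$, $\lor$, majority, or the sum of three tuples, respectively (Creignou et al. 2001). It is implicative exactly when the set is closed under both $\land$ and $\lor$ (see Dyer et al. 2010).

We say that $\Gamma$ has

- *type 1* if it is affine, positive, or negative;
- *type 2* if it is implicative and not of type 1;
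- *type 3* if it is Horn, dual Horn, or bijunctive, and not of type 1 or 2;
- *type 4* otherwise.

**Example 2.** The heads of S-rules form a set of type 1. So does $\{x\lor y\}$, but $\{x\lor y,\ x\leftrightarrow y\}$ has type 3. The set $\{x\to y\}$ has type 2, and adding $x\leftrightarrow\neg y$ to it gives type 3. The set $\{x\lor y\lor z,\ x\leftrightarrow\neg y\}$ has type 4.

### 5.2 Deciding Consistency

**Theorem 1.** *For every $\Gamma$, the consistency of a $\Gamma$-theory given with a tree decomposition of width $k$ has the following complexity.*

| Type of $\Gamma$ | Decidable in time | Not decidable in time |
|---|---|---|
| 1 | $4^k$, randomized | $c^k$ for any $c<4$, assuming SETH |
| 2 | $8^k$, randomized | $c^k$ for any $c<8$, assuming SETH |
| 3 | $2^{O(k\log k)}$ | $2^{o(k\log k)}$, assuming ETH |
| 4 | $2^{2^{O(k)}}$ | $2^{2^{o(k)}}$, assuming ETH |

### 5.3 Turning a Logic Program into a Causal Theory

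The two larger gaps in Theorem 1 reflect differences in expressive power that can be proved without hypotheses. Let $W_\Gamma(k)$ be the least $w$ such that every $\Gamma$-theory of treewidth at most $k$ is represented by an affine theory of treewidth at most $w$. The size of the affine theory is not restricted.

**Theorem 2.** *$W_\Gamma(k)$ is $O(k)$ if $\Gamma$ has type 1 or 2, $\Theta(k\log k)$ if it has type 3, and $2^{\Theta(k)}$ if it has type 4.*

The translation of Ferraris et al. adds one companion atom for each atom. It therefore turns a CLS-theory of treewidth $k$ into a unary program of treewidth at most $2k+1$. The next theorem describes the way back.

**Theorem 3.** *(a) Every unary program of treewidth $k$ is represented by a CLS-theory of treewidth $O(k)$.*

*(b) Every nondisjunctive program of treewidth $k$ is represented by a definite theory of treewidth $O(k\log k)$.*

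*(c) For all large $k$ there is a nondisjunctive program of treewidth at most $k$ such that every affine theory representing it, and in particular every CLS-theory representing it, has treewidth $\Omega(k\log k)$.*

By embedding (3) and Theorem 1, the existence of a stable model of a unary program can be decided in randomized time $8^k$. This agrees with Hecher's (2022) expectation that his lower bound needs rules with more than one positive body atom.

## 6 Proof of the Upper Bounds

### 6.1 Type 1

Let $T$ be affine. It is consistent exactly when polynomial (1) is nonzero. Choose the values of the $x_p$ at random from a field of characteristic 2 with between $6n$ and $12n$ elements. Evaluate the right-hand side of (1) by Fact A, with the four values $(I(p),J(p))$ for each atom $p$. By the Schwartz–Zippel lemma, a nonzero polynomial of degree at most $2n$ vanishes at the chosen point with probability at most $1/3$. This gives time $4^k$.

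Definite theories are affine, so the remaining cases of type 1 follow from the next lemma.

**Lemma 1.** *A positive or negative theory can be transformed in polynomial time into a definite theory with the same models, for which the given tree decomposition remains valid.*

*Proof.* Replace each rule $F\Leftarrow G$ by $\bot\Leftarrow G\land\neg F$ and the rules
$$L\Leftarrow G\land\neg F_L$$
for all literals $L$ whose atoms occur in $F$. Here $F_L$ is $F$ with the atom of $L$ replaced by the truth constant that falsifies $L$.

The constraints express that $I$ is a solution of $T^I$. If it is, then the new reduct consists of the literals $L$ true in $I$ such that changing the atom of $L$ alone violates $T^I$. It remains to check that if $T^I$ has a solution $J\ne I$, then it has one that differs from $I$ in a single atom.

Suppose $T$ is positive. If some $p$ belongs to $J\setminus I$, then $I\cup\{p\}$ is a solution. Otherwise $J\subset I$, and every interpretation between them is a solution. The negative case is symmetric. ∎

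### 6.2 Type 2

Let $T$ be implicative. In time $2^k$ we can split its rules so that each head is $\bot$, a literal, or $p\to q$ with $p\neq q$.

Form a directed multigraph on the atoms and one more vertex $o$. Its arcs are labeled with formulas, called *guards*:

- a rule $L\Leftarrow G$ gives an arc from $o$ to the atom of $L$, with guard $G$;
- a rule $p\to q\Leftarrow G$ gives an arc from $p$ to $q$ with guard $G\land p$, and an arc from $q$ to $p$ with guard $G\land\neg q$.

An arc is *active* in $I$ if $I$ satisfies its guard.

**Lemma 2.** *$I$ is a model of $T$ if and only if $I$ is a solution of $T^I$ and every atom is reachable from $o$ along active arcs.*

*Proof.* Let $I$ be a solution of $T^I$. By induction along a path, every solution agrees with $I$ on all reachable atoms.

If some true atom is unreachable, make all unreachable true atoms false. The literals in $T^I$ remain true, because their atoms are reachable. If $p\to q$ is in $T^I$ and $p$ remains true, then $p$ is true in $I$ and reachable, and hence so is $q$. We have obtained a second solution. The case of an unreachable false atom is symmetric. ∎

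An *arborescence* is a spanning tree directed away from $o$. We need the following observation.

> $(*)$ A set of arcs with at most one arc entering each atom is an arborescence if and only if it connects all $n+1$ vertices when directions are ignored.

Indeed, connectivity requires $n$ arcs. So exactly one arc enters each atom, the arcs form a tree, and following them backwards leads to $o$.

Take an indeterminate $y_a$ for each arc $a$, and one more indeterminate $z$. In characteristic 2, consider the coefficient of $z^n$ in
$$\sum_{I,D,Y}x^I\,[I\models T^I]\prod_{a=(u,v)}\Bigl(1+z\,y_a\,\bigl[a\text{ is active},\ v\in Y,\ (u\in D\Leftrightarrow v\in D)\bigr]\Bigr),\tag{4}$$
where $D$ and $Y$ range over sets of atoms.

Expanding the product selects a set $A$ of $n$ active arcs. The number of sets $Y$ compatible with $A$ is odd exactly when every atom is entered by an arc of $A$, and then it is entered by just one. The number of compatible sets $D$ is $2^{c-1}$, where $c$ is the number of connected components of $A$ on all $n+1$ vertices. By $(*)$, the coefficient is the sum of the distinct monomials $x^I\prod_{a\in A}y_a$ over all $I$ with $I\models T^I$ and all arborescences $A$ active in $I$.

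By Lemma 2, this polynomial is nonzero exactly when $T$ is consistent. Its degree is at most $2n$. We evaluate it at a random point as before, computing (4) modulo $z^{n+1}$ by Fact A with eight values per atom. This gives time $8^k$.

**Lemma 3.** *An implicative theory of treewidth $k$ is represented by a CLS-theory of treewidth at most $4k+4$.*

*Proof.* For each arc $a$, introduce an exogenous atom $e_a$, meaning that $a$ is chosen. Require $G\to F$ for each rule $F\Leftarrow G$ of $T$. Require also that chosen arcs be active and that at most one chosen arc enter each atom. Include $L\Leftarrow e_a$ if $a$ comes from a rule with head $L$, and $u\leftrightarrow v\Leftarrow e_a$ if $a$ joins the atoms $u$ and $v$.

An interpretation that meets the requirements is a solution of its reduct, because the ends of an active arc between atoms have the same value. It is the only solution exactly when the chosen arcs connect every atom to $o$. By $(*)$ and Lemma 2, the new theory represents $T$.

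It remains to express "at most one" within the stated width. Duplicating bags if necessary, assign the arcs to distinct nodes whose bags contain the atoms of their rules. For each node $t$ and each atom $v$ in its bag, take an exogenous atom $h_{t,v}$. Require that its value, as an integer, equal the sum of the $h_{c,v}$ over the children $c$ whose bags contain $v$, plus $e_a$ if an arc $a$ entering $v$ is assigned to $t$. These equations have a solution in $\{0,1\}$ exactly when at most one chosen arc enters $v$. At most $3(k+1)+1$ atoms are added to each bag. ∎

### 6.3 Types 3 and 4

The key to type 3 is that uniqueness of a common solution of two Horn formulas has a short certificate. The merging of cycles in the proof comes from algorithms for unique Horn satisfiability (Berman et al. 1995). Call a family of sets *closed* if it is closed under binary intersection.

**Lemma 4.** *For a set $S$ of size $s$ one can list, in time $(s+2)^{O(s)}$, a collection $\mathcal K(S)$ of closed families of subsets of $S$ with the following property. If $A,B$ are closed families with $A\cap B=\{Z\}$, then some $K\in\mathcal K(S)$ satisfies $A\subseteq K$ and $K\cap B=\{Z\}$.*

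*Proof.* Consider clauses $C\to h$ with $C\subseteq S$ and $h\in S\cup\{\bot\}$. A set $J\subseteq S$ satisfies such a clause if $C\not\subseteq J$ or $h\in J$.

Every set $C\ne Z$ is missing from one of the two families. Either no member of that family contains $C$, or the least member containing $C$ is larger than $C$. So there is a clause $C\to h(C)$, with $h(C)\notin C$, that holds throughout $A$ or throughout $B$. In particular, $Z$ satisfies it. We will select some of these clauses so that $Z$ is their only solution.

Start with $C=\emptyset$. While $C\ne Z$, select $C\to h(C)$ and add $h(C)$ to $C$. Since $Z$ satisfies the clause, $C$ remains a subset of $Z$. The clauses selected so far force every solution to contain $Z$.

Next, maintain a partition of $(S\setminus Z)\cup\{\bot\}$, initially into singletons, such that a solution of the selected clauses contains every block that it meets. No solution meets the block of $\bot$. While there are at least two blocks, let each block $C$ without $\bot$ point to the block of $h(Z\cup C)$, and let the block of $\bot$ point to any other block. The pointers contain a cycle of length at least two. Select $Z\cup C\to h(Z\cup C)$ for the blocks $C$ on this cycle that do not contain $\bot$. A solution that meets a block of the cycle now contains the next one, so we can merge the blocks of the cycle. When one block remains, $Z$ is the only solution.

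Let $K$ be the set of solutions of those selected clauses that hold throughout $A$. It is closed and contains $A$. The other selected clauses hold throughout $B$, so $K\cap B=\{Z\}$.

The family $K$ is determined by

- the set $Z$ and the order in which its elements were added,
- the tree of merges, which has at most $2s+1$ nodes, and
- for each of the $O(s)$ resulting bodies, a head or a mark that the clause is omitted.

There are $(s+2)^{O(s)}$ such descriptions. Let $\mathcal K(S)$ consist of the families that they describe. ∎

Now take any theory $T$, and assign each rule to a node whose bag contains its atoms. For a node $t$, let $T_t$ be its set of rules, $X_t$ its bag, and $S_t$ the intersection of $X_t$ with the bag of its parent. At the root, $S_t$ is empty.

Suppose that we are given $I$ and, for every $t$, a set $K_t$ of interpretations of $S_t$. Let $M_t$ be the set of interpretations $J$ of $X_t$ that satisfy $T_t^I$ and have $J|_{S_c}\in K_c$ for all children $c$ of $t$. The sets $K_t$ form a *certificate* for $I$ if, for every $t$,

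1. $I$ satisfies $T_t^I$;
2. $J|_{S_t}\in K_t$ for all $J\in M_t$;
3. every $J\in M_t$ that agrees with $I$ on $S_t$ agrees with $I$ on $X_t$.

If $T$ is Horn, dual Horn, or bijunctive, let $O$ be, respectively, the all-false interpretation, the all-true interpretation, or $I$. In the next lemma an interpretation is identified with the set of atoms on which it differs from $O$.

**Lemma 5.** *$I$ is a model of $T$ if and only if it has a certificate. If $T$ is Horn, dual Horn, or bijunctive, then every model has a certificate with $K_t\in\mathcal K(S_t)$ for all $t$.*

*Proof.* Suppose $I$ has a certificate. By condition 1, it is a solution of $T^I$. Let $J$ be any solution. Induction from the leaves, using condition 2, gives $J|_{X_t}\in M_t$ for all $t$. Induction from the root, using condition 3, then gives $J=I$.

Conversely, let $I$ be a model. Condition 1 holds. We choose the sets $K_t$, processing children before parents. The *current system* consists of the formulas $T_u^I$ for all unprocessed nodes $u$, and of the conditions $J|_{S_c}\in K_c$ for all processed nodes $c$ with unprocessed parents. Its atoms are those of the unprocessed bags. We maintain the invariant that the restriction of $I$ is its only solution.

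When $t$ is processed, the current system consists of the condition $J|_{X_t}\in M_t$ and a remainder, whose atoms are those of the other unprocessed bags. The two parts share exactly the atoms $S_t$. A member of $M_t$ that agrees with $I$ on $S_t$ can be extended by $I$ to a solution of the system. This proves condition 3.

Let $A$ and $B$ be the sets of restrictions to $S_t$ of the solutions of the two parts. By the invariant, $A\cap B=\{I|_{S_t}\}$. Choose any $K_t\supseteq A$ with $K_t\cap B=\{I|_{S_t}\}$, for instance $A$ itself. Condition 2 holds. A solution of the new system agrees with $I$ on $S_t$, so it extends by $I$ to a solution of the old one. The invariant is preserved.

In the three special cases, the solutions of each formula in $T^I$ form a closed family. For a bijunctive formula this is because $I$ satisfies it and the intersection of $J$ and $J'$ is the majority of $I,J,J'$. Conjunction and restriction preserve closedness. Hence $A$ and $B$ are closed if all sets $K_c$ chosen earlier are, and Lemma 4 provides a closed $K_t\in\mathcal K(S_t)$. ∎

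Conditions 1–3 at $t$ involve only $I|_{X_t}$, $K_t$, and the sets $K_c$ for at most two children. The number of possible pairs $(I|_{X_t},K_t)$ is $2^{O(k\log k)}$ in the three special cases and $2^{O(2^k)}$ in general. Dynamic programming over these pairs gives the remaining upper bounds in Theorem 1.

For representation by a definite theory, make all atoms exogenous. For each node $t$, add exogenous atoms that name $K_t$: $O(k\log k)$ of them in the special cases, and $2^{k+1}$ in general. Require conditions 1–3. The names of $K_t$ are needed only in the bags of $t$ and its parent, so the width is $O(k\log k)$ or $O(2^k)$, respectively.

Together with Lemmas 1 and 3, this proves the upper bounds in Theorem 2. Theorem 3(a,b) follows because embedding (3) preserves treewidth and produces a Horn theory, which is implicative if the program is unary.

## 7 Proof of the Lower Bounds

### 7.1 Defining One Head in Terms of Others

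A *$\Gamma$-definition* of a relation $R(\mathbf x)$ is a conjunction of $\Gamma$-heads in $\mathbf x$ and auxiliary atoms $\mathbf y$ such that each tuple in $R$ has exactly one satisfying extension, and other tuples have none. Definitions can be composed. They allow identifying arguments and, by means of auxiliary atoms fixed by literals, substituting constants.

Such definitions are used in the study of counting problems, and parts of Lemma 7 are familiar from there (Creignou and Hermann 1996; Dyer et al. 2010).

**Lemma 6.** *Given a theory $T$ with a decomposition of width $k$, and $\Gamma$-definitions of its heads with at most $d$ auxiliary atoms each, one can construct in polynomial time a $\Gamma$-theory representing $T$, with a decomposition of width at most $k+d$.*

*Proof.* For each rule $F\Leftarrow G$, take a definition of $F$ with fresh auxiliary atoms. Replace the rule by $H\Leftarrow G$ for all conjuncts $H$ of the definition, and $\neg y\Leftarrow\neg G$ for all its auxiliary atoms $y$.

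The new reduct depends only on the interpretation $I$ of the old atoms, and restriction is a bijection from its solutions to those of $T^I$. So the new theory represents $T$. For each old rule, attach a leaf bag containing its atoms and the auxiliary atoms. ∎

**Lemma 7.** *(a) A set of type 2 defines $x\to y$.*

*(b) A set of type 3 defines $x\leftrightarrow y$ and at least one of $x\lor y$ and $\neg x\lor\neg y$.*

*(c) A set of type 4 defines $x\ne y$ and $z\leftrightarrow x\land y$.*

*Proof.* Write OR and NAND for $x\lor y$ and $\neg x\lor\neg y$. We begin with two observations.

(i) Suppose $R\in\Gamma$ contains $a,b$ but not $a\land b$. Fix the coordinates on which $a$ and $b$ agree, and identify the others according to their value in $a$. The resulting binary relation contains $01$ and $10$ but not $00$. It is OR or $\neq$. Dually, a relation that is not closed under $\lor$ yields NAND or $\ne$.

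(ii) Suppose $\Gamma$ defines $\ne$, so that arguments can be negated. Let $a,b,c\in R\in\Gamma$. Fix the coordinates on which the three tuples agree. Substitute $x,y,z$ for the coordinates with $(a_i,b_i,c_i)=100,010,001$, respectively, and $\neg x,\neg y,\neg z$ for those with the complementary patterns. The resulting relation $Q(x,y,z)$ contains $100$, $010$ and $001$. It contains $000$ exactly when $R$ contains the majority of $a,b,c$, and $111$ exactly when $R$ contains their sum.

If, in addition, $\Gamma$ is not affine, we can arrange that $111\notin Q$. Up to a permutation of coordinates there are four cases:

- $000\in Q$ and $110\notin Q$. Then $Q(x,y,0)$ is NAND.
- $000\notin Q$ and $110\in Q$. Then $Q(x,y,0)$ is OR.
- $Q$ contains all tuples except $111$. Then $Q(x,y,1)$ is NAND.
- $Q=\{100,010,001\}$. Then $Q$, with $z$ auxiliary, defines NAND.

So a set that defines $\ne$ and is not affine defines all clauses with two literals.

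(a) Take $R\in\Gamma$ that is not affine. Being implicative, it entails an implication $x_i\to x_j$ between nonconstant coordinates without entailing the converse. Take $b\in R$ with $b_i=0$ and $b_j=1$. Fix the constant coordinates, and substitute $x$ or $y$ for each other coordinate according to whether its value in $b$ is 0 or 1. The least tuple of $R$, the tuple $b$, and the greatest tuple of $R$ give $00$, $01$ and $11$. The tuple $10$ is excluded.

(b) The set $\Gamma$ is neither implicative nor affine, so it defines OR or NAND by (i) and (ii).

Assume that it does not define $\leftrightarrow$. Then it defines neither $\ne$ nor $\to$, and it does not define both OR and NAND. Suppose that it does not define NAND. We will show that $\Gamma$ is positive, contrary to its type. In the other case it is negative, by symmetry.

Let $a,b\in R\in\Gamma$ differ in at least two coordinates. Some third tuple of $R$ agrees with them wherever they agree with each other. Otherwise, fixing those coordinates would leave a relation with just two complementary tuples, and identifying variables would give $\leftrightarrow$ or $\ne$. By induction on distance, any two tuples of $R$ are joined by a path in $R$ that changes one coordinate at a time and keeps their common coordinates fixed.

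Let $i$ be a nonconstant coordinate of $R$. Call a tuple $a\in R$ with $a_i=0$ *raisable* if changing $a_i$ to 1 leaves it in $R$. Some path changes coordinate $i$, so a raisable tuple exists. If $a$ is raisable and $a'\in R$ differs from it in one coordinate $j\ne i$, then $a'$ is raisable too. Otherwise, fixing all coordinates except $i$ and $j$ would give NAND or $\to$. Thus all tuples of $R$ with $a_i=0$ are raisable. So $R$ is monotone in its nonconstant coordinates, which means that it is positive.

(c) The set $\Gamma$ is not Horn, dual Horn, affine, or bijunctive. By (i) it defines $\ne$, either directly or as the conjunction of OR and NAND. By (ii) it defines NAND, and also a relation $Q$ that contains $100,010,001$ but not $000$. Conjoining $Q$ with three NANDs gives $E=\{100,010,001\}$. Finally,
$$E(\neg x,z,u)\land E(\neg y,z,v)\land(\neg u\lor\neg v)$$
says that $x=z+u$, $y=z+v$ and $uv=0$ over the integers. It defines $z\leftrightarrow x\land y$. ∎

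### 7.2 The Bases 4 and 8

An *$(r,b)$-ladder* for $\Gamma$ is a sequence of pairs $(A_i,B_i)$, $1\le i\le 2^b$, of $\Gamma$-theories over a common set $U$ of $r$ atoms, such that $A_i\cup B_j$ is consistent when $i=j$ and inconsistent when $i>j$.

The next lemma uses the repetition argument of Lokshtanov et al. (2011a). For the role of triangular patterns in such arguments, see Hegerfeld and Kratsch (2023).

**Lemma 8.** *Assume SETH. If $\Gamma$ has an $(r,b)$-ladder and $1\le c<2^{b/r}$, then the consistency of $\Gamma$-theories cannot be decided in time $c^k$.*

*Proof.* Let $\varphi$ be a CNF formula with $m$ variables. Divide the variables into $g=\lceil m/b\rceil$ blocks of size $b$, padding the last one. Let $C_1,\dots,C_\ell$ be the list of clauses of $\varphi$ repeated $g2^b$ times.

For $t\le\ell$ and $j\le g$, take $b$ exogenous atoms. They encode a number $s_{t,j}\in\{1,\dots,2^b\}$, which we also read as an assignment to block $j$. Take exogenous flags $f_{t,0},\dots,f_{t,g}$, and require $\neg f_{t,0}$, $f_{t,g}$, and
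$$f_{t,j}\to f_{t,j-1}\lor(s_{t,j}\text{ makes a literal of }C_t\text{ true}).\tag{5}$$
These requirements can be met exactly when $s_{t,1},\dots,s_{t,g}$ satisfy $C_t$.

For $t<\ell$ and $j\le g$, take a copy $U_{t,j}$ of $U$. For each $i$, include the rules of $A_i$ on this copy with $s_{t,j}=i$ added to their bodies, and the rules of $B_i$ with $s_{t+1,j}=i$ added to their bodies.

A solution of $\varphi$ gives a model in which $s_{t,j}$ does not depend on $t$. Conversely, the restriction of any model to $U_{t,j}$ is a model of $A_{s_{t,j}}\cup B_{s_{t+1,j}}$, so $s_{t,j}\le s_{t+1,j}$. There are fewer than $g2^b$ strict increases in all. Some repetition of the list of clauses contains none, and it yields a solution of $\varphi$.

Arrange bags in a path indexed lexicographically by $(t,j)$. Bag $(t,j)$ contains the atoms of $s_{t,j}$, the flags $f_{t,j-1},f_{t,j}$, and those of the sets
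$$U_{t,1},\dots,U_{t,j},\ U_{t-1,j},\dots,U_{t-1,g}$$
that exist. The width is $rm/b+O(1)$ and the size is polynomial. Time $c^k$ would decide $\varphi$ in time $(c^{r/b})^m$ times a polynomial, where $c^{r/b}<2$. ∎

For a literal $L$ over the single atom $p$, let $P_L=\{\bot\Leftarrow\neg L\}$ and $Q_L=P_L\cup\{L\Leftarrow\top\}$. Then
$$(Q_p,P_p),\quad(P_p,Q_p),\quad(Q_{\neg p},P_{\neg p}),\quad(P_{\neg p},Q_{\neg p})$$
is a $(1,2)$-ladder of definite theories. This proves the lower bound for type 1.

**Lemma 9.** *For every $r$, the set $\{x\to y\}$ has an $(r,b)$-ladder with $2^b\ge 8^r/(2(2r+1)^2)$.*

*Proof.* Fix a linear order on $U$. A *state* consists of an interpretation $I$ of $U$, a set $S\subseteq U$, and two lists, one of all true atoms and one of all false atoms. In each list the members of $S$ must appear in the fixed order, and so must the nonmembers.

For a set of $a$ atoms with the same value, the number of ways to choose its intersection with $S$ and its list is
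$$\sum_s\binom as^2=\binom{2a}a\ge\frac{4^a}{2a+1}.$$
So there are at least $8^r/(2r+1)^2$ states. An *inversion* of a state is a pair $(q,p)$ with $q\notin S$ and $p\in S$ such that $q$ precedes $p$ in one of the lists. A state is determined by $I$, $S$ and its inversions. Number the states by decreasing $|S|$ and, for equal $|S|$, by increasing number of inversions.

In state $i$, give each atom $p$ one rule with body $\top$. If $p$ is first in its list, the head is the literal over $p$ that is true in $I$. Otherwise let $q$ be its immediate predecessor. The head is then $q\to p$ in the list of true atoms, and $p\to q$ in the list of false atoms. Let $A_i$ contain the rules of the members of $S$, and $B_i$ the rules of the nonmembers. Both also contain constraints requiring the interpretation to be $I$.

The rule of $p$ contributes exactly one arc active in $I$. It enters $p$ from its predecessor or from $o$. By Lemma 2, $A_i\cup B_i$ is consistent.

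Suppose $A_i\cup B_j$ is consistent. The two states have the same interpretation. Every atom needs an entering arc, so $S_j\subseteq S_i$. If the inclusion is proper, then $i<j$. Let $S_i=S_j=S$. It suffices to show that each inversion $(q,p)$ of state $i$ is an inversion of state $j$, since this implies $i\le j$.

If it is not, then $p$ precedes $q$ in state $j$. Let $D$ consist of the members of $S$ that come after $q$ in state $i$, and the nonmembers that come after $p$ in state $j$. It contains $p$. Take $p'\in D\cap S$. Its predecessor $u$ in state $i$ is $q$ or comes after $q$. If $u\in S$, then $u\in D$. If $u\notin S$, then $u$ is $q$ or comes after $q$ in state $j$ as well, so again $u\in D$. A symmetric argument applies to $D\setminus S$. Thus no active arc enters $D$ from outside, contrary to Lemma 2.

Keep the first $2^b$ states, with $b$ as large as possible. ∎

As $r$ grows, $2^{b/r}$ exceeds any given $c<8$. Lemmas 8 and 9 therefore give the lower bound for $\{x\to y\}$. Lemmas 6 and 7(a) transfer it to every set of type 2, since they increase the width only by an additive constant.

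### 7.3 Representing Formulas with Small Width

The next construction stores an assignment in a permutation, as in the lower bounds of Lokshtanov et al. (2011b). A reduction from formulas to nondisjunctive programs that lowers treewidth is due to Hecher (2023).

**Lemma 10.** *Let $\Gamma$ have type 3. Every CNF formula $\varphi$ with $m$ variables is represented by a $\Gamma$-theory, and by a nondisjunctive program, of treewidth $O(m/\log m)$. Both can be constructed, with decompositions, in time $2^{O(m/\log m)}$ times a polynomial in the length of $\varphi$.*

*Proof.* Let $q$ be the least power of 2 with $q\log q\ge m$, so that $q=O(m/\log m)$. Pad the variables to $q$ blocks of size $\log q$.

A permutation $\pi$ of $\{1,\dots,2q\}$ encodes an assignment as follows. For $i\le q$, block $i$ holds, modulo $q$, the number of values below $\pi(i)$ that are not among $\pi(1),\dots,\pi(i-1)$. Every assignment has an encoding, since more than $q$ values are unused at each of these steps.

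Let $C_1,\dots,C_\ell$ be the clauses of $\varphi$; we may assume $\ell\ge1$. For each $t\le\ell$, take exogenous atoms describing sets $U_{t,0},\dots,U_{t,2q}\subseteq\{1,\dots,2q\}$. Require that $U_{t,0}$ be empty and that $U_{t,i}$ be $U_{t,i-1}$ with one new element, which we call $\pi_t(i)$.

Both $\pi_t(i)$ and block $i$ of the encoded assignment are determined by $U_{t,i-1}$ and $U_{t,i}$. Using flags as in (5), require that the assignment encoded by $\pi_t$ satisfy $C_t$. Make the variables of $\varphi$ exogenous and require, block by block, that their values be those encoded by $\pi_1$. Each requirement has $O(q)$ atoms, so it can be written as a formula of size $2^{O(q)}$.

It remains to force $\pi_t=\pi_{t+1}$ for each $t<\ell$. Take new atoms $a_i,b_j$ for this value of $t$, and for all $i,j$ the rules
$$a_i\leftrightarrow b_j\Leftarrow\pi_t(i)=j,\qquad a_i\lor b_j\Leftarrow\pi_{t+1}(i)=j.$$
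Making all these atoms true satisfies the heads. If $\pi_t=\pi_{t+1}$, this is the only solution of this part of the reduct. If $\pi_t(i)\ne\pi_{t+1}(i)$, then making just $a_i$ and $b_{\pi_t(i)}$ false gives a second one. Hence the theory represents $\varphi$. The same argument works with $\neg a_i\lor\neg b_j$ in place of $a_i\lor b_j$, with truth values interchanged.

Arrange bags in a path indexed by $(t,i)$. Bag $(t,i)$ contains the atoms for $U_{t,i-1}$ and $U_{t,i}$, the atoms $a,b$ that link $t$ to $t-1$ and $t+1$, and the flags and variables of $\varphi$ used at that step. The width is $O(q)$. Now apply Lemmas 6 and 7(b).

For the program, use $\neg\neg p\to p$ for each exogenous atom, and $\neg\neg G\to\bot$ for each constraint $\bot\Leftarrow G$. Link $t$ to $t+1$ by the fact $a_1$, the rules
$$\neg\neg(\pi_t(i)=j)\land a_i\to b_j,\qquad\neg\neg(\pi_{t+1}(i)=j)\land a_i\land b_j\to a_{i+1},$$
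and a constraint requiring $a_{2q+1}$.

If the permutations are equal, all these atoms are derived. If they first differ at $i$, then only $a_1,\dots,a_i$ and $b_{\pi_t(1)},\dots,b_{\pi_t(i)}$ are derived, because $\pi_{t+1}(i)$ is not among $\pi_t(1),\dots,\pi_t(i)$. So the program represents $\varphi$, and the same arrangement of bags applies. ∎

The last construction adapts the one of Lampis and Mitsou (2017).

**Lemma 11.** *Let $\Gamma$ have type 4. Every CNF formula with $\ell\ge2$ clauses is represented by a $\Gamma$-theory of treewidth $O(\log\ell)$, constructible with a decomposition in polynomial time.*

*Proof.* Take a set $Y$ of $r$ new atoms, where $r$ is least with $2^r>\ell$. Associate a clause $C_\alpha$ with each nonzero assignment $\alpha$ to $Y$, using every clause at least once. Make the variables of the formula exogenous, and include the rules
$$Y\ne\alpha\;\Leftarrow\;L\qquad(L\text{ a literal of }C_\alpha).$$

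The reduct relative to $I$ allows $Y=0$, and it allows $Y=\alpha$ exactly when $I$ falsifies $C_\alpha$. So this theory represents the formula. The bags $Y\cup\{x\}$, one for each variable $x$, give width $r$.

Each head $Y\ne\alpha$ is a clause with $r$ literals. By Lemma 7(c), a chain of gates gives it a $\Gamma$-definition of size $O(r)$. Apply Lemma 6. ∎

A 3-CNF formula with $m$ variables has $O(m^3)$ distinct clauses. By Lemma 10, time $2^{o(k\log k)}$ for a set of type 3 would decide its satisfiability in time $2^{o(m)}$. By Lemma 11, so would time $2^{2^{o(k)}}$ for a set of type 4. This completes the proof of Theorem 1.

### 7.4 The Width of Affine Theories

The parity observation from Section 2 also limits what affine theories can express. We combine it with a linear code that is hard for every balanced partition of its coordinates, as in Ďuriš et al. (2004).

**Lemma 12.** *For every $m$ divisible by 6 there is a system of $m/6$ linear equations modulo 2 in $m$ atoms such that every affine theory representing it has treewidth at least $m/12-7$.*

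*Proof.* Let $r=m/6$; we may assume $r\ge12$. Choose a random $r\times m$ matrix $H$ over the two-element field. Seven given independent row vectors annihilate $m/3$ given columns with probability $2^{-7m/3}$. Since $2^m\,2^{7r}\,2^{-7m/3}<1$, there is a matrix $H$ in which every $m/3$ columns have rank at least $r-6$. Take the system $H\mathbf x=0$, and let $X$ be its set of atoms.

Let $T$ be an affine theory of treewidth $w$ that represents this system. Take $V_1,Z,V_2$ from Fact B. Distributing the atoms of $X\cap Z$, partition $X$ into sets $X_i\subseteq V_i\cup Z$ of size at least $m/3$. Split $T$ into theories $T_i$ over $V_i\cup Z$.

The column spaces of the corresponding submatrices $H_1,H_2$ have at least $2^{r-12}$ vectors in common. For each such vector $v$, choose assignments $\alpha_v$ to $X_1$ and $\beta_v$ to $X_2$ with $H_1\alpha_v=H_2\beta_v=v$. Then $(\alpha_u,\beta_v)$ solves the system exactly when $u=v$.

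Extend each $(\alpha_v,\beta_v)$ to a model $I_v$ of $T$. There is a set $E$ of at least $2^{r-12-|Z|}$ vectors $v$ for which these models agree on $Z$. For $u,v\in E$, let $I_{uv}$ agree with $I_u$ on $V_1\cup Z$ and with $I_v$ on $V_2\cup Z$. It is a solution of its own reduct $T_1^{I_u}\cup T_2^{I_v}$. Its restriction to $X$ is $(\alpha_u,\beta_v)$, so it is a model exactly when $u=v$. Since $T$ is affine, this reduct has an odd number of solutions exactly when $u=v$.

That number equals
$$\sum_{\gamma\in\{0,1\}^Z}n_u(\gamma)\,n'_v(\gamma),$$
where $n_u(\gamma)$ counts the solutions of $T_1^{I_u}$ over $V_1\cup Z$ that extend $\gamma$, and $n'_v(\gamma)$ does the same for $T_2^{I_v}$. Modulo 2, we have factored the identity matrix of order $|E|$ through a space of dimension $2^{|Z|}$. Hence $|E|\le2^{|Z|}$, and $r-12\le2|Z|\le2(w+1)$. ∎

*Proof of the lower bounds in Theorems 2 and 3.* Write the system from Lemma 12 as a CNF formula in its $m$ atoms. By Lemma 10, it is represented by a nondisjunctive program, and by a $\Gamma$-theory for any $\Gamma$ of type 3, of treewidth $O(m/\log m)$. Given a large $k$, we can choose $m=\Omega(k\log k)$ so that this treewidth is at most $k$. An affine theory that represents the program or the $\Gamma$-theory also represents the system. By Lemma 12, its treewidth is $\Omega(k\log k)$.

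For type 4, introduce atoms for partial sums and write the system with $O(m^2)$ clauses. Lemma 11 gives a $\Gamma$-theory of treewidth $O(\log m)$, so we can choose $m=2^{\Omega(k)}$ and argue in the same way. ∎

## 8 Conclusion

Synonymity rules were singled out by Ferraris et al. because their translation needs no disjunction. We have seen that they do not need the full strength of recursion either. Up to a constant factor in treewidth, propositional CLS-theories have the expressive power of unary programs, and general nondisjunctive programs exceed it by a logarithmic factor. Assuming SETH, the optimal exponential cost of CLS-theories for randomized algorithms is the same as that of definite theories.

Our algorithms for types 1 and 2 are randomized, and we do not know whether the bases 4 and 8 can be attained deterministically. For types 3 and 4 we have not determined the constants in the exponents. The classification covers Boolean atoms only. Explainable function symbols lead to heads over larger domains, where Lemma 7 would have to be replaced by a different argument.
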